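\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{exam*}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries The Price of Delegation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal who cannot use transfers can screen an informed agent with a menu of lotteries, or she can let him pick from a set of actions. We determine how much the simpler institution can cost her. When the action is an unrestricted real number and losses are quadratic, delegation secures at least $8/9$ of the gain that stochastic mechanisms achieve over the best fixed action. This holds for every bounded bias and under worst-case evaluation over any set of priors. The delegation set is random in general, and deterministic when the prior is known. The constant is sharp, even with a known prior and a constant bias. When the parties share a smooth, strictly convex, superlinear action cost in place of the quadratic one, the sharp uniform constant is $1/2$. With two-dimensional actions and state-dependent bias, no positive constant exists.
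\end{abstract}

\section{Introduction}

Organizations usually control an informed agent by specifying what he may do. A regulator lists the admissible prices, and a board lists the admissible scales of investment. A principal with commitment power has a richer instrument at her disposal. She can ask for a report and answer it with a lottery, using risk to discourage the reports that a biased agent is tempted to make.

Following \citet{holmstrom}, most of the theory of delegation sets this instrument aside. Under regularity conditions on the prior and the bias, nothing is lost by doing so \citep{km}. Without such conditions, examples show that lotteries can help. A similar divide appears when the prior is unknown. \citet{he} show that, under a monotone upward bias, a randomly drawn delegation set attains the minimax regret of the best stochastic mechanism. They also exhibit a mechanism whose payoffs no random delegation rule reproduces. These results do not say whether the loss from delegation stays small once the favorable conditions fail.

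We find the largest possible loss. Measure an institution by how much it improves on the best action the principal could take without consulting the agent. For a decision on the real line with quadratic losses, \emph{delegation always delivers at least $8/9$ of the improvement available from stochastic mechanisms, and $8/9$ is the best possible constant.} The bias may be any bounded function of the state. It may change sign, and it may itself be private information. The principal may hold one prior, in which case an ordinary deterministic delegation set suffices. She may instead guard against an arbitrary set of priors, in which case she draws the set at random.

The guarantee comes from an implementation result. Take any incentive-compatible mechanism and any default action, and suppose that the default overrides the mechanism with probability $1/9$. There is a random delegation rule that both parties weakly prefer to this combination in every state.

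The difficulty is that a delegation set has fewer degrees of freedom than a menu of lotteries. With lotteries, the principal chooses both the thresholds at which the agent switches options and the size of each switch. With a set, the current action and the next threshold determine the next action. A new threshold in the wrong place can be arbitrarily costly, so we must approximate the mechanism using only its own thresholds. We show that, between two consecutive riskless options of the mechanism, there are three candidate ways to proceed, whose errors add up to the distance between the options. The smallest error is at most a third of that distance. Squaring it gives the loss of $1/9$.

We then consider three extensions. First, if the common quadratic term in the payoffs is replaced by any smooth, strictly convex, superlinear cost, delegation still secures one half of the gain, and no larger constant works for all such costs. Second, when the agent can insist on a status quo, we give the exact constant for each cost function. Third, with two decisions and a state-dependent bias, the share secured by delegation can be arbitrarily small, even with quadratic losses and five states.

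\paragraph{Related Literature.}
\citet{am}, \citet{km}, and \citet{ab} give conditions under which simple delegation sets are optimal. The first two papers and \citet{kkv} also give examples in which lotteries do better. \citet{kms}, \citet{kz}, and \citet{kleiner} characterize optimal stochastic mechanisms. Under uncertainty about the prior, \citet{he}, \citet{jia}, and \citet{mnz} solve for optimal mechanisms under particular ambiguity sets and monotone or constant biases. We know of no earlier general bound on the gap between delegation and stochastic mechanisms in this model. Our basic operation, which adds to a set the reflection of its largest element, comes from \citet[Appendix D.2]{he}. They apply it to a mechanism whose mean action never exceeds the agent's ideal action. Here the mechanism is arbitrary.

The closest quantitative results concern persuasion, which is formally related to delegation \citep{kz}. \citet{chen} show that interval partitions secure $1/2$ of a sender's optimal payoff, and $2/3$ under a uniform prior. They assume that the sender's payoff is nonnegative at every posterior mean, which makes leftover cells harmless and lets them treat each pooling block separately. The corresponding payoff in delegation is the value of a threshold, which can be arbitrarily negative, so their bounds do not apply. Our three moves within a block resemble their partitions, and our leading example is the counterpart of an example that they adapt from \citet{arieli}.

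We also use the representation of mechanisms by convex indirect utilities from \citet{kleiner}, and multipliers of the kind found there and in \citet{dm}. The passage from a guarantee for all linear objectives to a lottery follows an idea of \citet{cv} and \citet{ls}. Our two-dimensional example parallels the unbounded value of lotteries in multiproduct pricing \citep{hn}.

\paragraph{Organization.}
Section~\ref{sec:model} presents the model, and Section~\ref{sec:example} gives an example. Section~\ref{sec:main} states and derives the main result. Section~\ref{sec:ext} contains the extensions, and Section~\ref{sec:conclusion} concludes. Proofs omitted from the text are in the Appendix.

\section{Model}\label{sec:model}

\paragraph{Environment.}
The agent observes a state $\theta$ in a measurable space $\Theta$. The action is $a\in\R$, and there are no transfers. Let $c:\R\to\R$ be strictly convex and continuously differentiable, with $c'(\R)=\R$. Define
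\[
\ell_a(s)=sa-c(a),\qquad h(s)=\max_a\ell_a(s).
\]
The function $h$ is strictly convex, continuously differentiable, and superlinear. The line $\ell_a$ is its tangent of slope $a$, and the maximum above is attained at $a=h'(s)$.

The state determines the agent's \emph{type} $t(\theta)$, the principal's type $y(\theta)$, and her \emph{stake} $\omega(\theta)\ge0$. These three functions are bounded and measurable but otherwise arbitrary. The agent's payoff is $\ell_a(t(\theta))$. The principal's regret is
\[
r(a,\theta)=\omega(\theta)\bigl[h(y(\theta))-\ell_a(y(\theta))\bigr].
\]
We say that \emph{losses are quadratic} if $c(a)=a^2/2$. The agent then minimizes $(a-t)^2$, and regret is $\omega(a-y)^2/2$. The \emph{constant-bias model} is the quadratic case with $\Theta=[0,1]$, $y=\theta$, $t=\theta+b$, and $\omega=1$.

\paragraph{Mechanisms and Delegation.}
A \emph{mechanism} $M$ is a kernel that assigns to each report $\theta$ a lottery $M_\theta$ under which $c$ is integrable, such that truthful reporting is optimal for the agent. Its regret in state $\theta$ is $R(M,\theta)=\int r(a,\theta)\,dM_\theta(a)$.

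A \emph{delegation set} is a nonempty compact set $D\subset\R$. A \emph{random delegation rule} $\Psi$ is a Borel distribution over such sets, in the Hausdorff metric, that gives the agent a finite expected payoff. The agent sees the realized set and takes a best action in it. As in \citet{he}, he resolves indifference in the principal's favor. Write $R(\Psi,\theta)$ for the expected regret.

\paragraph{Design.}
The principal considers a nonempty set $\cF$ of priors on $\Theta$ and minimizes her largest expected regret over $\cF$. Let $V_0$, $V_D$, and $V^*$ be the infima of this objective over fixed actions, random delegation rules, and mechanisms, respectively. Then $V^*\le V_D\le V_0<\infty$. We compare the gain from delegation, $V_0-V_D$, with the gain from mechanisms, $V_0-V^*$.

The Bayesian problem is the case $\cF=\{F\}$. There, randomizing over sets is useless, and $V_D$ is the value of deterministic delegation. The prior-free problem is the case $\cF=\Delta(\Theta)$.

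\section{Random Delegation and Its Limitation}\label{sec:example}

The following example shows what a lottery can do that a delegation set cannot.

\begin{exam*}
Let losses be quadratic. Offer the agent three options: action $0$; a lottery that gives $2/3$ with probability $3/4$ and $0$ otherwise; and action $1$. His payoffs are $0$, $t/2-1/6$, and $t-1/2$. He moves to the lottery at $t=1/3$ and to action $1$ at $t=2/3$. The mean actions just above these two thresholds add up to $1/2+1=3/2$.

Now consider any delegation set from which the types just below $1/3$ choose $0$. Let $\xi_1$ and $\xi_2$ be the highest best responses of types $1/3$ and $2/3$. If the set contains $2/3$, then $\xi_1=\xi_2=2/3$. Otherwise, $\xi_1=0$ and $\xi_2\le4/3$. In either case $\xi_1+\xi_2\le4/3$, and this bound survives randomization over sets.
\end{exam*}

A principal who must hold low types at $0$ and wants to raise the other two actions can therefore obtain by delegation only $(4/3)/(3/2)=8/9$ of the response that the menu delivers. Our main result is that, under quadratic losses, nothing worse can happen.

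\section{The Value of Delegation}\label{sec:main}

\begin{thm}\label{thm:main}
Suppose that losses are quadratic. For every mechanism $M$ and every action $a_0$, there is a random delegation rule $\Psi$ such that
\begin{equation}\label{eq:main}
R(\Psi,\theta)\le\tfrac89R(M,\theta)+\tfrac19\,r(a_0,\theta)\qquad\text{for every }\theta\in\Theta.
\end{equation}
In every state, the agent also weakly prefers $\Psi$ to this mixture of $M$ and $a_0$. Consequently, for every set of priors,
\[
V_0-V_D\ge\tfrac89\,(V_0-V^*).
\]
\end{thm}

The rule is built from $M$ and $a_0$ without reference to the principal's preferences or beliefs. Given a prior, at least one of its realized sets does as well as the rule does on average. A Bayesian principal can thus match $8/9$ of the gain from any mechanism with a single delegation set.

The constant cannot be raised, either in the textbook Bayesian model or in the prior-free problem with state-dependent stakes.

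\begin{prop}[Sharpness]\label{prop:sharp}
Suppose that losses are quadratic, and let $\kappa>8/9$. The inequality $V_0-V_D<\kappa(V_0-V^*)$ holds
\begin{enumerate}
\item[(i)] for some single prior in the constant-bias model, for each $b\in(0,1)$;
\item[(ii)] for $\cF=\Delta(\Theta)$ in some environment with three states.
\end{enumerate}
\end{prop}

The rest of this section derives Theorem~\ref{thm:main}. We keep $c$ general where possible, for use in Section~\ref{sec:ext}.

\subsection{Indirect Utilities}

Call $\phi:\R\to\R$ \emph{feasible} if it is convex and $\phi\le h$. The indirect utilities
\[
\phi_M(s)=\sup_\theta\int\ell_a(s)\,dM_\theta(a),\qquad
\phi_D(s)=\max_{a\in D}\ell_a(s),\qquad
\phi_\Psi=\E_\Psi\phi_D
\]
are all feasible. By incentive compatibility, the mean $\mu(\theta)$ of $M_\theta$ is a subgradient of $\phi_M$ at $t(\theta)$. Suppressing the argument $\theta$ on the right, we have
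\begin{equation}\label{eq:regret}
R(M,\theta)=\omega\bigl[h(y)-\phi_M(t)+(t-y)\mu\bigr].
\end{equation}

\begin{prop}[Implementation]\label{prop:impl}
Let $\kappa=8/9$ if losses are quadratic, and $\kappa=1/2$ for general $c$. For every feasible $\phi$, action $a_0$, and compact interval $T$, there are a random delegation rule $\Psi$ and a constant $C\ge0$ such that
\[
\phi_\Psi=\kappa\phi+(1-\kappa)\ell_{a_0}+C\qquad\text{on }T.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:impl} to $\phi_M$, with all types in the interior of $T$. The claim about the agent follows from $C\ge0$.

Let $a_D^-(t)$ and $a_D^+(t)$ be the lowest and highest best responses of type $t$ in $D$. These are the one-sided derivatives of $\phi_D$ at $t$. By monotone convergence, their expectations are the one-sided derivatives of $\phi_\Psi$. Hence
\[
\E a_D^-(t)\le\kappa\mu+(1-\kappa)a_0\le\E a_D^+(t).
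\]
Among the agent's best responses, the principal prefers one that minimizes $(t-y)a$. The mean action $\mu_\Psi$ therefore satisfies
\[
\omega(t-y)\mu_\Psi\le\omega(t-y)\bigl[\kappa\mu+(1-\kappa)a_0\bigr].
\]
Identity~\eqref{eq:regret} also holds for $\Psi$ and for the fixed action $a_0$, so \eqref{eq:main} follows. Integrate \eqref{eq:main}, take the supremum over $\cF$, and then take the infimum over $M$ and $a_0$. This gives $V_D\le\kappa V^*+(1-\kappa)V_0$.
\end{proof}

\subsection{Rounding without New Thresholds}

Throughout, piecewise affine functions are continuous and have finitely many pieces. We call their kinks \emph{thresholds}. The thresholds of a finite set $D$ are those of $\phi_D$, namely the types who are indifferent between adjacent elements of $D$.

Let $g$ be feasible and piecewise affine. Its \emph{contact set} $X=\{x:g(x)=h(x)\}$ consists of the types who obtain their ideal action for sure. Since $h$ is differentiable, each contact point $x$ lies in the interior of a piece, on which $g=\ell_{h'(x)}$. Since $h$ is strictly convex, each piece has at most one contact point.

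Appendix~\ref{app:impl} reduces Proposition~\ref{prop:impl} to the next lemma. The reason is that, if $g$ maximizes a linear objective, then on functions with the same thresholds as $g$ that objective is a weighted average of utilities at the contact points.

\begin{lem}[Rounding]\label{lem:round}
Let $\kappa$ be as in Proposition~\ref{prop:impl}. Let $g$ be feasible and piecewise affine, with contact set $X\ne\varnothing$, and let $z\in[\min X,\max X]$. There is a lottery $\Psi$ over finitely many finite sets, all of whose thresholds are thresholds of $g$, such that
\[
\phi_\Psi(x)\ge\kappa h(x)+(1-\kappa)\ell_{h'(z)}(x)\qquad\text{for every }x\in X.
\]
\end{lem}

We build the sets by reflection. For $v\le h(k)$, let
\[
\rho_k(v)=\max\{a:\ell_a(k)\ge v\}.
\]
The \emph{upward reflection} of $a$ at $k$ is $\rho_k(\ell_a(k))$, the highest action that type $k$ weakly prefers to $a$. The \emph{downward reflection} is the lowest such action. Adding to a finite set the upward reflection of its largest element either leaves the set unchanged or creates the single new threshold $k$. Under quadratic losses, the upward reflection is $k+|a-k|$, which is $1$-Lipschitz in $a$.

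\begin{lem}\label{lem:block}
Let $x<x'$ be consecutive contact points of $g$, with ideal actions $\underline a=h'(x)$ and $\bar a=h'(x')$. There are thresholds $k\le k'$ of $g$ in $(x,x')$ such that the upward reflection $\alpha$ of $\underline a$ at $k$ and the downward reflection $\beta$ of $\bar a$ at $k'$ satisfy
\[
\underline a\le\beta\le\alpha\le\bar a.
\]
\end{lem}

\begin{proof}
Let $m\in(x,x')$ be the type who is indifferent between $\underline a$ and $\bar a$. We have $g=\ell_{\underline a}$ near $x$, while $g\ge\ell_{\bar a}>\ell_{\underline a}$ to the right of $m$. So $g$ has a largest threshold $k$ in $(x,m]$. Likewise, it has a smallest threshold $k'$ in $[m,x')$. Type $k$ weakly prefers $\underline a$ to $\bar a$, and $\bar a$ exceeds his ideal action. Thus $\alpha\le\bar a$, and symmetrically $\beta\ge\underline a$.

If $k=k'=m$, then $\alpha=\bar a$ and $\beta=\underline a$. Otherwise $g$ is affine on $[k,k']$, with some slope $n$. This affine function lies below $h$ everywhere, and hence below the parallel tangent $\ell_n$. Therefore $\ell_n(k)\ge g(k)\ge\ell_{\underline a}(k)$ and $\ell_n(k')\ge g(k')\ge\ell_{\bar a}(k')$. It follows that $\beta\le n\le\alpha$.
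\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round} for quadratic losses]
Here $h(x)-\phi_D(x)=\dist(x,D)^2/2$ and $h(x)-\ell_z(x)=(x-z)^2/2$. It suffices to find one finite set $D$, using only thresholds of $g$, with
\begin{equation}\label{eq:third}
\dist(x,D)\le|x-z|/3\qquad\text{for every }x\in X.
\end{equation}

\emph{Crossing one block.} Take consecutive contact points $x<x'$. By Lemma~\ref{lem:block}, the points $\beta=2k'-x'$ and $\alpha=2k-x$ cut $[x,x']$ into three parts of lengths
\[
\delta_1=\beta-x,\qquad\delta_2=\alpha-\beta,\qquad\delta_3=x'-\alpha.
\]
Their minimum $\delta$ is at most $(x'-x)/3$. Reflecting $x$ upward at $k'$ gives $x'+\delta_1$. Reflecting it at $k$ gives $\alpha=x'-\delta_3$. If $\delta_2\le\delta_3$, then $\alpha\le k'$, and reflecting first at $k$ and then at $k'$ gives $x'-\delta_2$. So one of these three moves takes $x$ to within $\delta$ of $x'$.

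Reflections are $1$-Lipschitz. Hence, if the largest element of a set is within $e$ of $x$, the same move extends the set to one whose largest element is within $e+(x'-x)/3$ of $x'$. The symmetric statement holds for downward extensions.

\emph{Starting.} If $z\in X$, start from $\{z\}$. Otherwise $z=x+\lambda(x'-x)$ for consecutive contact points $x<x'$ and some $\lambda\in(0,1)$. Start from
\[
\begin{array}{ll}
\{x+\lambda\delta,\ x'+(1-\lambda)\delta\}&\text{if }\delta=\delta_1,\\[2pt]
\{x+\lambda\delta,\ \alpha-\lambda\delta,\ x'-(1-\lambda)\delta\}&\text{if }\delta=\delta_2,\\[2pt]
\{x-\lambda\delta,\ x'-(1-\lambda)\delta\}&\text{if }\delta=\delta_3.
\end{array}
\]
Minimality of $\delta$ ensures that each list is nondecreasing, and every midpoint of adjacent entries is $k$ or $k'$. The smallest element is within $\lambda\delta\le(z-x)/3$ of $x$. The largest is within $(1-\lambda)\delta\le(x'-z)/3$ of $x'$.

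Now extend the starting set one block at a time in both directions. The error bounds add up to \eqref{eq:third}.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{General Costs}

Beyond the quadratic case, reflection can magnify errors, so the preceding construction no longer applies. A uniform guarantee nevertheless survives.

\begin{thm}\label{thm:general}
For every cost $c$ allowed in Section~\ref{sec:model}, Theorem~\ref{thm:main} holds with weights $(1/2,1/2)$ in place of $(8/9,1/9)$. In particular,
\[
V_0-V_D\ge\tfrac12(V_0-V^*).
\]
No constant larger than $1/2$ is valid in this inequality for all such costs.
\end{thm}

The proof performs each reflection with a probability chosen to match half of the mechanism's response. Aiming at half of the response keeps the realized actions low enough, on average, that the next reflection can again deliver what is needed.

Theorems~\ref{thm:main} and~\ref{thm:general} use a mechanism only through the feasibility of $\phi_M$, the subgradient property of $\mu$, and identity~\eqref{eq:regret}. They therefore also bound the value of mechanisms that burn money, provided that each unit of the agent's utility that is burned costs the principal at least $\omega(\theta)$.

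\subsection{A Status Quo}

Suppose that the agent can always insist on an action $a_0$, as in veto bargaining \citep{kkv}. A mechanism \emph{respects} $a_0$ if, in every state, the agent weakly prefers his lottery to $a_0$.

It is convenient to \emph{normalize at $a_0$}: measure actions from $a_0$, measure types from $c'(a_0)$, and subtract $\ell_{a_0}$ from all payoffs. The model keeps its form, with $c(0)=c'(0)=0$, $\ell_0=0$, and $h\ge h(0)=0$. For $k>0$ and $q\in[0,1]$, define
\begin{equation}\label{eq:kappa}
\kappa(k,q)=\frac{\rho_k(0)}{\rho_k\bigl(qh(k)\bigr)+q\bigl[\rho_k(0)-h'(k)\bigr]}.
\end{equation}
Let $\kappa^*(c,a_0)$ be the infimum of these numbers and of their counterparts for the mirror-image cost $a\mapsto c(-a)$. Each term in the denominator is at most $\rho_k(0)$, and $\kappa(k,0)=\kappa(k,1)=1$. Hence $1/2\le\kappa^*\le1$.

\begin{prop}[Status quo]\label{prop:veto}
If $M$ respects $a_0$, there is a random delegation rule $\Psi$, whose sets contain $a_0$ almost surely, such that
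\[
R(\Psi,\theta)\le\kappa^*R(M,\theta)+(1-\kappa^*)\,r(a_0,\theta)\qquad\text{for every }\theta.
\]
For each $c$ and $a_0$, the number $\kappa^*(c,a_0)$ is the largest constant for which this holds in all environments.
\end{prop}

Under quadratic losses, $\kappa(k,q)=2/(1+q+\sqrt{1-q})$. Its minimum is $8/9$, attained at the probability $q=3/4$ used in Section~\ref{sec:example}.

\subsection{Two Decisions}

Let actions and types lie in $\R^2$. The agent minimizes $|a-t(\theta)|^2$, and regret is $|a-y(\theta)|^2$.

\begin{prop}[Two decisions]\label{prop:two}
For every $\kappa>0$, there is such an environment, with five states and a single prior, in which $V_0-V_D<\kappa(V_0-V^*)$.
\end{prop}

In the example, the principal wants to permit two departures from a default, in different directions. The need to keep other types at the default pins down both departures, and one of them then attracts the type for whom the other was intended. Offering it with probability one half restores incentives. A delegation set has no comparable adjustment.

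\section{Conclusion}\label{sec:conclusion}

For a decision on the real line with quadratic losses, restricting attention to delegation forgoes at most one ninth of the value of consulting the agent. This gives a justification for the restriction that needs no regularity of the prior or the bias, and that applies equally to Bayesian and robust design. The guarantee concerns the gain over a fixed action rather than the ratio of regrets, and the sets that deliver it need not be intervals. Its proof uses an unrestricted action space and a cost term common to the two parties. Whether a positive constant holds for several decisions under a constant bias is a question we leave open.

\appendix

\section{Appendix: From Rounding to Implementation}\label{app:impl}

Fix a compact interval $T$ of length $|T|$ and a point $s_0\in T$. For feasible $\phi$, let $d(\phi)=h(s_0)-\phi(s_0)\ge0$, and let $\sigma(\phi)$ be the largest absolute value of a subgradient of $\phi$ on $T$.

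\begin{lem}\label{lem:compact}
(a) For each $\eps>0$, there is $K_\eps$ such that $\sigma(\phi)\le K_\eps+\eps d(\phi)$ for all feasible $\phi$.

(b) Suppose that $C_n\ge0$ and $\phi_{\Psi_n}-C_n$ converges pointwise on $T$ to a finite function $\psi$. Then $\phi_\Psi=\psi+C$ on $T$ for some random delegation rule $\Psi$ and some $C\ge0$.
\end{lem}

\begin{proof}
(a) Choose $s\in T$ with a subgradient $\pm\sigma(\phi)$. For $N>|T|$ and the same choice of sign,
\[
h(s\pm N)\ge\phi(s)+N\sigma(\phi)\ge h(s_0)-d(\phi)+(N-|T|)\sigma(\phi).
\]
Take $N=|T|+1/\eps$.

(b) Replace each $D$ by its intersection with $[a_D^-(\min T),a_D^+(\max T)]$. This preserves $\phi_D$ on $T$ and gives $\|D\|:=\max_{a\in D}|a|\le\sigma(\phi_D)$. Since $C_n\ge0$,
\[
\limsup_n\E_{\Psi_n}d(\phi_D)\le h(s_0)-\psi(s_0).
\]
By (a), $\|D\|$ is uniformly integrable under $(\Psi_n)$. Each family $\{D:\|D\|\le K\}$ is compact in the Hausdorff metric. By Prokhorov's theorem, a subsequence of $(\Psi_n)$ converges weakly to some $\Psi$.

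For $s\in T$, the map $D\mapsto\phi_D(s)-\phi_D(s_0)$ is continuous and bounded in absolute value by $|T|\,\|D\|$. Its expectation under $\Psi$ is therefore $\psi(s)-\psi(s_0)$. The map $D\mapsto d(\phi_D)$ is continuous and nonnegative, so $\E_\Psi d(\phi_D)\le h(s_0)-\psi(s_0)$. Set $C=\phi_\Psi(s_0)-\psi(s_0)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:impl}]
First let $\phi$ be piecewise affine, and put $\psi=\kappa\phi+(1-\kappa)\ell_{a_0}$. Let $P$ be the finite-dimensional space of piecewise affine functions whose thresholds are among those of $\phi$. Let $\mathcal K\subset P$ be the convex set of functions $\phi_\Psi-C$, where $C\ge0$ and $\Psi$ is a lottery over finitely many finite sets $D$ with $\phi_D\in P$. We claim that $\psi$ lies in the closure of $\mathcal K$.

Suppose not. Then some linear functional $\Lambda$ on $P$ satisfies
\begin{equation}\label{eq:sep}
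\Lambda(\psi)>\sup_{f\in\mathcal K}\Lambda(f).
\end{equation}
Since $C$ is unbounded above, $\Lambda(1)\ge0$. Every $f\in\mathcal K$ has $f(0)\le h(0)$, so adding a small positive multiple of $f\mapsto f(0)$ to $\Lambda$ preserves \eqref{eq:sep}. After rescaling, we may thus assume $\Lambda(1)=1$.

Apply Lemma~\ref{lem:compact}(a) on an interval that contains the thresholds of $\phi$ in its interior. For some constant $K$, every feasible $f\in P$ satisfies
\[
\Lambda(f)=f(s_0)+\Lambda\bigl(f-f(s_0)\bigr)\le h(s_0)-d(f)+K\sigma(f).
\]
Taking $\eps<1/K$ shows that $d$ and $\sigma$ are bounded on each upper level set of $\Lambda$ among feasible elements of $P$. These level sets are closed, hence compact. So $\Lambda$ has a feasible maximizer $g\in P$. Let $X$ be its contact set, and let $P_g\subset P$ consist of the functions whose thresholds are among those of $g$.

Take $f\in P_g$ with $f<0$ on $X$. For small $\eps>0$, the function $g+\eps f$ is convex. It also lies below $h$, because $f<0$ on an open neighborhood of $X$, while $(h(s)-g(s))/(1+|s|)$ is bounded away from zero outside that neighborhood. Hence $\Lambda(f)\le0$. By continuity, the same holds whenever $f\le0$ on $X$. Farkas' lemma then gives weights $\pi_x\ge0$ with
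\[
\Lambda(f)=\sum_{x\in X}\pi_xf(x)\qquad\text{for all }f\in P_g.
\]
Since $\Lambda(1)=1$, the set $X$ is nonempty and the weights sum to one.

Apply Lemma~\ref{lem:round} with $z=\sum_x\pi_xx$. The resulting $\phi_\Psi$ belongs to $\mathcal K\cap P_g$, and
\[
\Lambda(\phi_\Psi)\ge\kappa\Lambda(g)+(1-\kappa)h(z)\ge\kappa\Lambda(\phi)+(1-\kappa)\ell_{a_0}(z)=\Lambda(\psi).
\]
This contradicts \eqref{eq:sep} and proves the claim.

A general feasible $\phi$ is the uniform limit on $T$ of maxima of finitely many of its supporting lines. By the claim, $\kappa\phi+(1-\kappa)\ell_{a_0}$ is then a uniform limit on $T$ of functions $\phi_{\Psi_n}-C_n$ with $C_n\ge0$. Lemma~\ref{lem:compact}(b) completes the proof.
\end{proof}

\section{Appendix: General Costs}\label{app:general}

\subsection{Random reflections}

\begin{lem}\label{lem:continue}
Normalize at an action $a_0$, and let $0<\kappa\le\kappa^*(c,a_0)$. Let $g$ be feasible and piecewise affine, with a threshold $k_1>0$. List its thresholds from $k_1$ onward as $k_1<\dots<k_n$, and set $k_{n+1}=\infty$. Suppose that a random finite set has finitely many realizations and that its largest element $A$ satisfies
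\begin{equation}\label{eq:inv}
A\ge0,\qquad\ell_A(k_1)\ge0,\qquad\E\ell_A(k_1)=\kappa g(k_1),\qquad\E A\le\kappa g'(k_1+).
\end{equation}
Then the set can be extended by randomized upward reflections at $k_1,\dots,k_n$ so that its largest element $A_j$ after step $j$ satisfies $\E\ell_{A_j}=\kappa g$ between $k_j$ and $k_{j+1}$.
\end{lem}

\begin{proof}
Write $k=k_1$, $v=\ell_A(k)\in[0,h(k)]$, and $q=g(k)/h(k)\in[0,1]$. The function $\rho_k$ is concave, because $\{(v,a):\ell_a(k)\ge v\}$ is convex, and $\rho_k(h(k))=h'(k)$. Since $\E v=\kappa qh(k)$,
\[
\E\rho_k(v)\ge(1-\kappa q)\rho_k(0)+\kappa qh'(k)\ge\kappa\rho_k(g(k))\ge\kappa g'(k+).
\]
The second inequality restates $\kappa\le\kappa(k,q)$. The third holds because the tangent to $h$ with slope $g'(k+)$ lies above the supporting line of $g$ with that slope, and so gives type $k$ at least $g(k)$.

Thus always reflecting at $k$ yields a mean of at least $\kappa g'(k+)$, while never reflecting yields at most that. Reflect with the independent probability that makes $\E A_1=\kappa g'(k+)$. Reflection preserves the payoff of type $k$, so $\E\ell_{A_1}$ has the same value and right slope at $k$ as $\kappa g$. The two functions therefore agree up to $k_2$. Each line $\ell_{A_1}$ has nonnegative slope and is nonnegative at $k$. Hence \eqref{eq:inv} holds for $A_1$ at $k_2$, and we continue by induction.
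\end{proof}

\begin{proof}[Proof of the guarantee in Proposition~\ref{prop:veto}]
Normalize at $a_0$ and put $\phi=\max\{\phi_M,0\}$. Since $M$ respects $a_0$, the function $\phi$ agrees with $\phi_M$ at each $t(\theta)$ and has $\mu(\theta)$ as a subgradient there. Let $T$ contain $0$ and all types in its interior. Approximate $\phi$ uniformly on $T$ by functions $g$ that are maxima of $0$ and finitely many supporting lines of $\phi$.

Each such $g$ vanishes on the piece containing $0$. Starting from $\{0\}$, apply Lemma~\ref{lem:continue} to the positive thresholds and its mirror image to the negative ones. An action added at $k_j$ beats its predecessor exactly for the types above $k_j$, so $\phi_D=\ell_{A_j}$ between $k_j$ and $k_{j+1}$. The resulting rule therefore has indirect utility exactly $\kappa^*g$.

Lemma~\ref{lem:compact}(b) gives $\phi_\Psi=\kappa^*\phi+C$ on $T$. Evaluating at $0$, where $\phi=h=0$, shows that $C=0$ and that $0\in D$ almost surely. The regret inequality follows as in the proof of Theorem~\ref{thm:main}.
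\end{proof}

\subsection{Rounding with weight one half}

\begin{proof}[Proof of Lemma~\ref{lem:round} for general $c$]
Normalize at $h'(z)$, so that $z=0$. We need $\phi_\Psi\ge h/2$ on $X$. Recall that Lemma~\ref{lem:continue} applies with $\kappa=1/2$ under the normalization at any action. If $0\in X$, start from $\{0\}$ and apply that lemma in both directions.

Otherwise, let $x<0<x'$ be consecutive contact points, and take $\underline a,\bar a,k,k',\alpha,\beta$ from Lemma~\ref{lem:block}. Let $k_1$ be the first threshold above $x'$. Then $g=\ell_{\bar a}$ on $[x',k_1]$, and all contact points above $x'$ exceed $k_1$. If there is no such threshold, set $k_1=x'$ and omit the upward extension below. The same convention applies on the left. Since $\beta\le\alpha$, there are three cases.

\emph{Case 1: $\beta\le0\le\alpha$.} Start from $\{\underline a,\alpha\}$ or $\{\beta,\bar a\}$ with equal probability. Since $0\le\alpha\le\bar a=h'(x')$, we have $0\le\ell_\alpha\le\ell_{\bar a}$ on $[x',\infty)$. The expected payoff of type $x'$ is thus at least $h(x')/2$. The largest element is $\alpha$ or $\bar a$ with equal probability, so \eqref{eq:inv} holds at $k_1$ under the normalization at $\alpha$. After the upward extension,
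\[
\phi_\Psi\ge(g+\ell_\alpha)/2\ge g/2\qquad\text{on }[k_1,\infty).
\]
The left side is symmetric, with $\beta$ in place of $\alpha$.

\emph{Case 2: $\beta>0$.} Since $0<\beta\le h'(k')$ and $\alpha\in[\beta,\bar a]$,
\[
\ell_\alpha(k')\ge\ell_{\bar a}(k')=\ell_\beta(k')>0.
\]
Let $\gamma=\rho_{k'}(0)$ be the upward reflection of $0$ at $k'$. Then $\gamma\ge\bar a$ and $\ell_\gamma(k')=0$. Start from
\[
\{\underline a,\alpha\},\quad\{0,\gamma\},\quad\{0\}\qquad\text{with probabilities}\qquad\tfrac12,\quad\tfrac p2,\quad\tfrac{1-p}2,
\]
where $p$ is chosen as follows. The line $\ell_\alpha+\ell_\gamma$ is steeper than $\ell_{\bar a}$ and weakly above it at $k'$. Also $\ell_\alpha\le\ell_{\bar a}$ on $[x',\infty)$. So there is $p\in[0,1]$ with
\[
\ell_\alpha(k_1)+p\,\ell_\gamma(k_1)=\ell_{\bar a}(k_1).
\]
The line $\ell_\alpha+p\ell_\gamma=2\E\ell_A$ is weakly above $\ell_{\bar a}$ at $k'$ and meets it at $k_1>k'$. It is therefore at least $h(x')$ at $x'$, and its slope is at most $\bar a$. The lines $\ell_\alpha$, $\ell_\gamma$, and $\ell_0$ have nonnegative slopes and are nonnegative at $k_1$. Thus \eqref{eq:inv} holds, and the upward extension gives $\phi_\Psi\ge g/2$ on $[k_1,\infty)$.

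On the left, the smallest element is $\underline a<0$ or $0$ with equal probability. Type $x$ gets at least $h(x)/2$, and the mirror image of \eqref{eq:inv} holds at the first threshold below $x$. The downward extension covers the remaining contact points.

\emph{Case 3: $\alpha<0$.} This is the mirror image of Case 2.
\end{proof}

This completes the proof of Proposition~\ref{prop:impl} for $\kappa=1/2$. The guarantee in Theorem~\ref{thm:general} follows by the argument given for Theorem~\ref{thm:main}.

\section{Appendix: Sharpness}\label{app:sharp}

\subsection{Constant bias}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(i)]
We perturb an exponential prior with an atom at the top, of the kind that is least favorable in \citet{he} and \citet{jia}. Shift actions down by $b$, so that $t=\theta$ and $y=\theta-b$. By \eqref{eq:regret}, a mechanism gains $\E[\phi_M(\theta)-b\mu(\theta)]$ over action $0$.

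Let $\eta=1-b$ and $0<\delta<\eta/6$. Let $j\ge0$ be a smooth function consisting of two bumps, supported within $\delta$ of $\eta/3$ and $2\eta/3$, whose maxima $2$ and $1$ are attained at these points. On $[0,\eta]$, define
\[
I(s)=e^{-s/b}\Bigl[b+\frac\eps b\int_0^se^{u/b}j(u)\,du\Bigr],\qquad\text{so that}\qquad I+bI'=\eps j.
\]
For small $\eps>0$, the function $I$ is decreasing and convex, with $I(0)=b$ and $I'(0)=-1$. Let $F$ have density $I''$ on $(0,\eta)$, and put the remaining mass $-I'(\eta)=I(\eta)/b$ on $\theta=1$. Then $\Pr(\theta>s)=-I'(s)$ and $\E(\theta-s)_+=I(s)$ on $[0,\eta]$. In particular, $\E\theta=b$, so the best fixed action is $0$.

For convex $\phi$ and $\theta>0$,
\[
\phi(\theta)=\phi(0)+\phi'(0+)\theta+\int_{(0,\theta)}(\theta-s)\,d\phi'(s).
\]
Since $\mu(\theta)\ge\phi'(\theta-)$ and $\E\theta=b$, a mechanism with indirect utility $\phi$ gains at most
\[
\phi(0)+\int_{(0,1)}\bigl[\E(\theta-s)_+-b\Pr(\theta>s)\bigr]\,d\phi'(s)\le\phi(0)+\eps\int j\,d\phi'.
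\]
Here we used that the bracket equals $\eps j$ on $(0,\eta]$ and is negative on $(\eta,1)$. For the menu of Section~\ref{sec:example}, scaled by $\eta$, both bounds are equalities. Its mean jumps by $\eta/2$ at each threshold, so $V_0-V^*\ge3\eps\eta/2$.

Now take any set $D$ and put $e=\dist(0,D)$. Let
\[
\xi_0=a_D^-(\eta/3-\delta),\qquad\xi_1=a_D^+(\eta/3+\delta),\qquad\xi_2=a_D^+(2\eta/3+\delta).
\]
The agent chooses a nearest action, so
\[
\xi_0\ge-e,\qquad\xi_1\le2\eta/3+2\delta+e,\qquad\xi_2\le\max\{\xi_1,\ 4\eta/3+2\delta-\xi_1\}.
\]
Hence
\[
\int j\,d\phi_D'\le2(\xi_1-\xi_0)+(\xi_2-\xi_1)\le4\eta/3+4\delta+4e.
\]
As $\phi_D(0)=-e^2/2$, the gain from $D$ is at most $\eps(4\eta/3+4\delta)+8\eps^2$. Therefore
\[
\frac{V_0-V_D}{V_0-V^*}\le\frac{4\eta/3+4\delta+8\eps}{3\eta/2}.
\]
Taking first $\delta$ and then $\eps$ small brings this arbitrarily close to $8/9$.
\end{proof}

\subsection{Three states without a prior}

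\begin{lem}\label{lem:three}
Normalize at any action, and fix $k>0$ and $q\in(0,1]$. There are three-state environments with $\cF=\Delta(\Theta)$, indexed by $L\to\infty$, with the following properties. Action $0$ has worst-case regret $L$, and $V_0=L-o(1)$. A mechanism that respects $0$ has worst-case regret $L-1+o(1)$. Finally, $V_D\ge L-\kappa(k,q)-o(1)$.
\end{lem}

\begin{proof}
Put $a_1=h'(k)$, $a_2=\rho_k(qh(k))$, and $\rho=\rho_k(0)$. Type $k_0=c(a_1)/a_1\in(0,k)$ is indifferent between $0$ and $a_1$. In states $0,1,2$, let the agent's types be $k_0,k_0,k$. Consider the mechanism that assigns $0$ in state $0$, assigns $a_1$ with probability $q$ and $0$ otherwise in state $1$, and assigns $a_2$ in state $2$. Its means are $0<m_1\le m_2$, where $m_1=qa_1$ and $m_2=a_2$. Type $k_0$ is indifferent between the first two options, and type $k$ between the last two. By single crossing, the mechanism is incentive compatible and respects $0$.

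In state $0$, let $y=0$ and $\omega=L^2$, so that regret is $L^2c(a)$. In state $i\in\{1,2\}$, choose $y_i>0$ with $h(y_i)/y_i=Lm_i$, and let $\omega_i=1/(m_iy_i)$. Regret in that state is
\[
L-a/m_i+\omega_ic(a),
\]
and $\omega_i\to0$ as $L\to\infty$. This gives the stated regrets of action $0$ and of the mechanism. Any fixed action with worst-case regret at most $L$ has $c(a)\le1/L$, so $V_0=L-o(1)$.

Let $(\xi_0,\xi_1,\xi_2)$ be any incentive-compatible triple of actions, and put
\[
W=(\rho-a_1)\xi_1/a_1+\xi_2.
\]
If $\xi_0=0$, then either $\xi_1=0$ and $\xi_2\le\rho$, or $\xi_1=\xi_2=a_1$. In both cases $W\le\rho$. Incentive-compatible triples form a closed set, and Lemma~\ref{lem:compact}(a), with $T=[0,k]$ and $s_0=0$, gives $|\xi_i|\le K_1+c(\xi_0)$. By compactness, for each $\eps>0$ we have $W\le\rho+\eps$ whenever $c(\xi_0)$ is small enough. Combining these bounds gives a constant $K$, independent of $L$, such that
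\[
W\le\rho+\eps+Kc(\xi_0)
\]
for every such triple.

A random delegation rule with worst-case regret $L-G\le L$ has $\E c(\xi_0)\le1/L$ and $\E\xi_i\ge Gm_i$ for $i=1,2$. Taking expectations yields
\[
G\bigl[q(\rho-a_1)+a_2\bigr]\le\rho+\eps+K/L.
\]
By \eqref{eq:kappa}, $G\le\kappa(k,q)+o(1)$.
\end{proof}

Lemma~\ref{lem:three} and its mirror image prove the sharpness claim in Proposition~\ref{prop:veto}. Taking quadratic losses and $q=3/4$ proves Proposition~\ref{prop:sharp}(ii). For the sharpness claim in Theorem~\ref{thm:general}, let $n\ge2$ and
\[
c(a)=\begin{cases}a^2/2,&a\le1,\\[2pt] a-\frac12+\frac12\bigl(\frac{a-1}n\bigr)^n,&a\ge1.\end{cases}
\]
This cost satisfies the assumptions of Section~\ref{sec:model}. We have $h'(1)=1$ and $\rho_1(qh(1))=1+n(1-q)^{1/n}$. Hence
\[
\kappa(1,1-1/n)=\frac{n+1}{n+n^{1-1/n}}\longrightarrow\frac12 .
\]

\section{Appendix: Two Decisions}\label{app:two}

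\begin{proof}[Proof of Proposition~\ref{prop:two}]
Three \emph{routine} states have $y=0$ and agent types $(1,-1)$, $(1,1)$, and $(-1,1)$. Each has probability $(1-2\delta)/3$. The other two states have probability $\delta$ each:
\[
A:\ t=(4,2),\ y=(1+\eps,0);\qquad B:\ t=(4,3),\ y=(0,1+\eps).
\]
Assign $0$ in the routine states, an even lottery between $0$ and $(2,0)$ in state $A$, and $(0,2)$ in state $B$. Relative to action $0$, type $t$ gains $2(t_1-1)$ from the lottery and $4(t_2-1)$ from $(0,2)$, so this is incentive compatible. The principal gains $6\eps\delta$ over action $0$, whereas the best fixed action gains $|\E y|^2=O(\delta^2)$. Thus
\begin{equation}\label{eq:two}
V_0-V^*\ge6\eps\delta-O(\delta^2).
\end{equation}

Call a pair $(a,a')$ \emph{admissible} if it is incentive compatible to assign $a$ in state $A$, $a'$ in state $B$, and $0$ in the routine states. Define
\[
G_\eps(a,a')=2(1+\eps)(a_1+a_2')-|a|^2-|a'|^2.
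\]
We claim that, for small $\eps>0$, every admissible pair has $G_\eps\le0$. The routine types' incentive constraints give
\begin{equation}\label{eq:routine}
|a|^2\ge2a_1+2|a_2|,\qquad|a'|^2\ge2a_2'+2|a_1'|.
\end{equation}
So $G_0\ge0$ forces $a\in\{0,(2,0)\}$ and $a'\in\{0,(0,2)\}$. If $a=(2,0)$, the agent in state $B$ strictly prefers $a$ to $a'$. If $a=0$ and $a'=(0,2)$, the agent in state $A$ strictly prefers $a'$. Hence $(0,0)$ is the only admissible pair with $G_0\ge0$.

Admissible pairs form a closed set, and the pairs with $G_\eps\ge0$ for some $\eps\in[0,1]$ form a bounded set. So, for small $\eps$, every admissible pair with $G_\eps\ge0$ has $|a|,|a'|<2$. If $a_1>0$, then \eqref{eq:routine} would give $|a|^2\ge2|a|>0$, a contradiction. Thus $a_1\le0$, and likewise $a_2'\le0$. This implies $G_\eps\le0$ and proves the claim.

Fix such an $\eps$ and let $\delta\to0$. For each $\delta$, take any delegation set that is at least as good as $\{0\}$. Let $a,a'$ be the choices in states $A,B$, and let $\xi_1,\xi_2,\xi_3$ be the routine choices. The gain over $\{0\}$ is
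\[
\delta\,G_\eps(a,a')-\frac{1-2\delta}3\sum_i|\xi_i|^2\ge0.
\]
Hence $(a,a')$ stays bounded and each $\xi_i$ tends to $0$. Every limit point of $(a,a')$ is admissible, so $\limsup G_\eps(a,a')\le0$. It follows that $V_0-V_D=o(\delta)$. Comparison with \eqref{eq:two} completes the proof.
\end{proof}

\end{document}
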